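# An Exact Characterization of Reweighted Fitted Q-Iteration for Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-iteration (FQI) can diverge on offline data even when the value function is linear in the given features. A common remedy is to reweight the data. Existing guarantees for this remedy move the data toward the distribution of the target policy, or otherwise force the update to be a contraction. They leave open what reweighting can achieve in general.

We answer this question for real-analytic problems on a connected domain, with features that include a constant and vary in at least two directions. Outside one explicit family of dynamics, nonnegative weights can stabilize FQI if and only if the feature span contains no unstable eigenfunction of the discounted transition operator on the data. The data need not cover a single next state. We give an exact formula for the best convergence rate, which also covers the exceptional family, and we show that one fixed weighting suffices for generic dynamics. Over a finite horizon, the same eigenfunctions force every estimator to use exponentially many samples. Outside the exceptional family, FQI with learned weights attains this exponent, and so it has sample complexity polynomial in the horizon whenever any estimator does.

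## 1 Introduction

Most value-based methods in reinforcement learning work by repeated regression. They back up the current estimate through the observed transitions and fit a function to the result. When the data come from a policy other than the one being evaluated, each regression can amplify the error of the previous one. This already happens for offline policy evaluation (OPE) with linear features that represent the value function exactly.

Perdomo, Krishnamurthy, Bartlett and Kakade (2022) explained this behavior through one matrix $A$, built from the second moments of the data. FQI succeeds when $A$ is stable. Least squares temporal difference learning (LSTD) succeeds under the weaker condition that $I-A$ is invertible, and no estimator based on the same moments does better. They asked what the algorithm-independent limits of the problem are, and they conjectured that their control-theoretic approach extends to finite horizons.

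The matrix $A$ depends on the data distribution, which the learner can change by weighting the samples. Reweighting is usually understood as a correction for distribution shift, so one expects it to help only when the data cover the states that the target policy visits.

In this paper, we show that reweighting is much more powerful than that. Whenever the backup of a function leaves the feature span, the fitted function depends on the weights. In a continuous problem, this dependence is enough to steer the error in any direction. The part of the error that cannot be steered is the part on which the features are Bellman complete, and over a finite horizon that part limits all estimators.

### 1.1 Reweighted FQI & the offline policy evaluation problem

Consider an MDP with discount $\gamma<1$, rewards in $[-1,1]$, transition kernel $P$ and a target policy $\pi$. Write $z=(s,a)$. We observe $n$ independent triples $(z_i,r_i,z_i')$. Here $z_i\sim\mathcal D$, and $z_i'$ consists of the next state and an action drawn from $\pi$. The error of an estimate $\widehat Q$ is $\mathbb E_{\mathcal D}|\widehat Q-Q^\pi|$.

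We are given a bounded feature map $\phi$ with values in $\mathbb R^d$ and $\mathbb E_{\mathcal D}[\phi\phi^\top]\succ0$. Its span is $\mathcal F=\{\phi^\top\theta:\theta\in\mathbb R^d\}$.

**Assumption 1 (Linear Realizability).** $Q^\pi=\phi^\top\theta^\star$ for some $\theta^\star$.

**Reweighted FQI.** A *weight* is a measurable function $w(z)\in[0,1]$ such that $\Sigma_w:=\mathbb E_{\mathcal D}[w\phi\phi^\top]\succ0$. One round of FQI with weight $w$ is

$$
\widehat\theta\ \leftarrow\ \arg\min_\theta\sum_{i=1}^n w(z_i)\big(\phi(z_i)^\top\theta-r_i-\gamma\phi(z_i')^\top\widehat\theta\big)^2. \tag{1}
$$

A *schedule* assigns a weight to each round. Let $\psi(z):=\gamma\,\mathbb E[\phi(z')\mid z]$. With infinite data, round (1) multiplies the error $\widehat\theta-\theta^\star$ by

$$
A_w:=\Sigma_w^{-1}\,\mathbb E_{\mathcal D}[w\,\phi\,\psi^\top].
$$

The constant weight gives the matrix $A$. With $\rho(\cdot)$ denoting the spectral radius, the best rate that reweighting can achieve is

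$$
\rho_{\rm rw}:=\inf_{m\ge1}\ \inf_{w_1,\dots,w_m}\rho(A_{w_1}\cdots A_{w_m})^{1/m}.
$$

Some schedule makes population FQI converge from every initial point if and only if $\rho_{\rm rw}<1$. Indeed, a convergent schedule contains a product of norm less than one, and a stable product can be repeated.

### 1.2 Our contributions

Define $(\mathcal Tf)(z):=\gamma\,\mathbb E[f(z')\mid z]$. Call $\lambda\in\mathbb C$ a *fixed mode* if $\mathcal Tf=\lambda f$ holds $\mathcal D$-almost surely for some nonzero complex combination $f$ of the features. A fixed mode is an eigenvalue of every $A_w$. Let $\rho_{\rm fix}$ be the largest modulus of a fixed mode. We call the problem *detectable* if $\rho_{\rm fix}<1$.

Our results hold under the regularity conditions of Section 2. The first says that fixed modes are essentially the only obstruction.

**Theorem 1 (Informal).** *Unless $\psi$ is a linear-fractional function of $\phi$, we have $\rho_{\rm rw}=\rho_{\rm fix}$, so reweighting can stabilize FQI exactly when the problem is detectable. In the linear-fractional case there is one further obstruction, given by a determinant.*

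For generic dynamics the only fixed mode is $\gamma$, which comes from the constant function. In that case the weight need not change between rounds.

**Theorem 2 (Informal).** *For generic dynamics, a single weight $w$ satisfies $\rho(A_w)=\gamma$.*

Thus FQI can be made to converge at the rate of exact dynamic programming. This remains true when LSTD fails, when every next state lies outside the support of $\mathcal D$, and when no weight makes the update a contraction in the weighted norm.

We then turn to undiscounted problems with horizon $H$.

**Theorems 3 and 4 (Informal).** *Every estimator needs on the order of $\rho_{\rm fix}^{2H}/\varepsilon^2$ samples per stage to reach error $\varepsilon$, even if it knows the dynamics. Outside the linear-fractional case, FQI with weights learned from the data matches this bound up to logarithms and a polynomial in $H$.*

These theorems give an algorithm-independent limit for each choice of dynamics, features and data distribution in our class. They also supply a finite-horizon counterpart to the theory of Perdomo et al., with detectability in the place of stability. The constants depend on the instance, and we do not bound them by a polynomial in $d$.

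### 1.3 Related work

**Linear estimators.** FQI and LSTD go back to Ernst et al. (2005) and Bradtke and Barto (1996). We build on their analysis by Perdomo et al. (2022). Amortila et al. (2026) sharpen the bounds for LSTD through a new coverage parameter, and Amortila et al. (2023) study its optimality under misspecification. These analyses of LSTD keep the data distribution fixed and require invertibility.

**Reweighting.** The closest earlier work is that of Kolter (2011), who searches for a distribution satisfying a matrix inequality that makes the projected update contract. Sutton et al. (2016) and Hallak and Mannor (2017) use weights derived from the visitation distribution of the target policy. Van der Laan and Kallus (2026a,b) remove Bellman completeness by estimating occupancy ratios and using them as weights. Li and Jiang (2026) obtain sample weights by recursive moment matching, which amounts to linear regression for linear classes. Weights that change between rounds are common in practice (Schaul et al., 2016; Kumar et al., 2020). We know of no earlier necessary and sufficient condition for reweighting to stabilize FQI.

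**Other OPE estimators.** Xie and Jiang (2021) and Jia et al. (2024) give guarantees under realizability and strong forms of concentrability. The Bellman equation is also a conditional moment restriction, and the value of nonlinear instruments for such problems is classical (Chamberlain, 1987). With arbitrary vector-valued instruments, stabilizing FQI would be a standard observer design problem. Our difficulty is that each round has only one nonnegative scalar weight.

**Lower bounds.** Wang et al. (2021), Amortila et al. (2020), Zanette (2021) and Foster et al. (2022) construct hard instances for realizable offline learning. Our lower bound applies to a given instance. It combines the geometric amplification of Wang et al. with the reward perturbation of Perdomo et al.

**Mathematical tools.** The quantity $\rho_{\rm rw}$ is a lower spectral radius, which is intractable for general sets of matrices (Tsitsiklis and Blondel, 1997). We adapt the notion of a nonfit from regression depth (Rousseeuw and Hubert, 1999). We also use the direction-swapping argument of Bochi and Viana (2005), which Bochi and Morris (2015) applied to the lower spectral radius. Lemma A.2 is a local analytic version of a classical fact about hyperplane sections (Harris, 1992).

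## 2 Preliminaries

**Notation.** We identify $\theta$ with the function $\phi^\top\theta$, so that $A_w$ acts on $\mathcal F$. Norms are Euclidean or operator norms. The *instance* is the tuple $(\mathcal D,P,\pi,\phi,\gamma)$, and it does not include the rewards.

**Assumption 2 (Regularity).**

1. $\mathcal D$ is concentrated on a connected open set $\Omega\subseteq\mathbb R^p$ and gives positive mass to every nonempty open subset of $\Omega$.
2. The maps $\phi$ and $\psi$ are real-analytic on $\Omega$.
3. The first feature is identically 1, and the Jacobian $D\phi$ has rank at least two at some point of $\Omega$.

Polynomial, Fourier, Gaussian radial and tanh-network features are analytic. The map $\psi$ is analytic if, for example, the next state is an analytic function of $z$ plus nondegenerate Gaussian noise. The set $\Omega$ may be a very small part of the state-action space. State-value estimation is the case of a single action.

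**The complete subspace.** Call a subspace $\mathcal G\subseteq\mathcal F$ *complete* if, for every $f\in\mathcal G$, the function $\mathcal Tf$ agrees $\mathcal D$-almost surely with an element of $\mathcal G$. Sums of complete subspaces are complete, so there is a largest one, $\mathcal U$. Put $d_0:=\dim\mathcal U$ and $k:=d-d_0$.

Regression reproduces any target that lies in $\mathcal F$. Hence every $A_w$ agrees with $\mathcal T$ on $\mathcal U$. The fixed modes are the eigenvalues of this restriction. Since $\mathcal U$ contains the constants, $\rho_{\rm fix}\ge\gamma$.

Let $R:=\mathbb E_{\mathcal D}[(\psi-A^\top\phi)(\psi-A^\top\phi)^\top]$ be the second moment of the regression residual. Then $\mathcal U=\bigcap_{j\ge0}\ker(RA^j)$ is the unobservable subspace of the pair $(R,A)$. Our use of the word "detectable" is therefore the standard one from control theory.

**The volume rate.** Write $\bar A_w$ for the map that $A_w$ induces on $\mathcal F/\mathcal U$, and define

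$$
\rho_{\rm vol}:=\inf_w|\det\bar A_w|^{1/k},
$$

with $\rho_{\rm vol}:=0$ if $k=0$. We call an instance *linear-fractional* if $\ell\,\psi=B\phi$ on $\Omega$ for some matrix $B$ and some nonconstant $\ell\in\mathcal F$.

## 3 Reweighted Fitted Q-Iteration

This section concerns the matrices $A_w$, and its theorems hold for all $\gamma\in(0,1]$. We compute $\rho_{\rm rw}$, treat fixed weights, and then compare detectability with earlier conditions.

### 3.1 Detectability characterizes reweighted FQI

**Theorem 1.** *Under Assumption 2,*

$$
\rho_{\rm rw}=\max\{\rho_{\rm fix},\rho_{\rm vol}\}.
$$

*If the instance is not linear-fractional, then $\rho_{\rm vol}=0$. In that case, for every $\varepsilon>0$ there are $m\le2d^2$ weights such that $\|\bar A_{w_1}\cdots\bar A_{w_m}\|\le\varepsilon$.*

The proof, given in Appendix A, has three steps.

First, $g$ is a weighted least squares fit of a target $Y$ unless the residual $Y-g$ has the sign pattern of some function in $\mathcal F$. If $Y\notin\mathcal F$ and the residual changes sign, then typically it does so across a hypersurface on which no nonzero function of $\mathcal F$ vanishes. Consequently, the attainable fits are dense in $\mathcal F$ modulo constants.

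Second, this freedom lets a short schedule send any nonzero element of $\mathcal F/\mathcal U$ to any other. For a family of matrices with this property, the only limit on contraction is the determinant.

Third, the determinant can be driven to zero unless the features and their backups satisfy a rigidity condition. That condition forces the instance to be linear-fractional.

**Adaptive weights.** Fixed modes also obstruct weights that depend on the current iterate, or even on $\theta^\star$. If the population error lies in $\mathcal U$, then all weights produce the same next iterate.

### 3.2 One weight is sufficient for generic dynamics

The space $\mathcal F+\mathcal T\mathcal F$ has dimension at most $2d-1$, because $\mathcal T1=\gamma$. Its restriction to the zero set of a nonzero $v\in\mathcal F$ therefore has dimension at most $2d-2$.

**Theorem 2.** *Let Assumption 2 hold. Suppose there are $v\in\mathcal F$ and a connected analytic hypersurface $Z\subset\Omega$ such that $v=0$ and $\nabla v\ne0$ on $Z$, and*

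$$
\dim\,(\mathcal F+\mathcal T\mathcal F)|_Z=2d-2. \tag{2}
$$

*Then for every $\varepsilon>0$ there is a weight $w$ such that one eigenvalue of $A_w$ is $\gamma$ and all others have modulus at most $\varepsilon$.*

*This hypothesis is generic. For each $\phi$, it holds unless the values of $\psi_2,\dots,\psi_d$ at a certain set of $2d-2$ points satisfy a nontrivial polynomial equation.*

When $\gamma<1$, keeping each sample with probability $w(z_i)$ thus produces a dataset that satisfies the stability condition of Perdomo et al. Their finite-sample bound for ordinary FQI then applies to it.

### 3.3 Contextualizing detectability

**Stability or coverage implies detectability.** Fixed modes are eigenvalues of $A$, so $\rho_{\rm fix}\le\rho(A)$. Next, suppose that the law of $z'$ is absolutely continuous with respect to $\mathcal D$, with no bound on the density. Then $\mathcal T$ has norm at most $\gamma$ on $L^\infty(\mathcal D)$, so $\rho_{\rm fix}=\gamma$.

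In the next three examples there is one action, the state space is $[0,15]^2$, and $\phi=(1,x,y)$. The data are uniform on $\Omega=(0,1)^2$, and states outside $\Omega$ are absorbing.

**Reweighting can succeed without coverage or invertibility.** Let

$$
(x',y')=(10+3x+x^2,\ \ 10+3y+y^3). \tag{3}
$$

The eigenvalues of $A$ are $\gamma$, $4\gamma$ and $3.9\gamma$. Ordinary FQI is unstable for $\gamma>1/4$. At $\gamma=1/4$ invertibility fails, so the lower bound of Perdomo et al. for linear estimators applies.

Every next state lies outside $\Omega$, so occupancy ratios do not exist. Moreover, $f=x$ satisfies $|f|\le1$ on $\Omega$, while $A_wf$ has weighted mean at least $10\gamma$. Hence $A_w$ expands the $w$-weighted $L^2$ norm of $f$ by at least $10\gamma$, for every $w$. No weight satisfies Kolter's condition.

Nevertheless, take $v=x-y$. On the diagonal $x=y=t$, the space $\mathcal F+\mathcal T\mathcal F$ is spanned by $1,t,t^2,t^3$. So (2) holds, and one fixed weight makes FQI converge at rate $\gamma$.

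**Invertibility does not imply detectability.** Let $(x',y')=3(x,y)$ and $\gamma=1/2$. Then $\mathcal U=\mathcal F$, with fixed modes $1/2$ and $3/2$. LSTD succeeds, and reweighting has no effect. In the discounted setting the two conditions are therefore incomparable.

**The linear-fractional exception occurs.** Let $(x',y')=8(x,y)/\ell$ with $\ell=1+x$. Then $\mathcal U$ consists of the constants. Also $A_w=\Sigma_w^{-1}\Sigma_{w/\ell}B^\top$ with $\det B=64\gamma^3$. Since $\ell\le2$ on $\Omega$, we get $\det\bar A_w\ge8\gamma^2$. Thus $\rho_{\rm rw}\ge\sqrt8\,\gamma$, although $\rho_{\rm fix}=\gamma$.

**Rank two is needed.** Take $\Omega=(0,1)$, $\phi=(1,x)$ and $x'=3x+x^3$. This instance is not linear-fractional, and $\rho_{\rm fix}=\gamma$. A weighted regression slope in one variable is an average of slopes of chords, so $\rho_{\rm rw}\ge3\gamma$. A similar divide between one and several dimensions occurs in interpolation theory (Mairhuber, 1956).

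## 4 Algorithm-Independent Limits

We now show that good weights can be learned, and that the resulting estimator has the optimal exponent in the horizon.

**The finite-horizon problem.** Set $\gamma=1$ and fix an instance. The rewards at stages $h=1,\dots,H$ are unknown, lie in $[-1,1]$, and may vary with $h$. Realizability means that $Q_h^\pi=\phi^\top\theta_h^\star$ for all $h$, with $\theta^\star_{H+1}=0$. We observe $n$ independent transitions from $\mathcal D$ at each stage, and we wish to estimate $Q_1^\pi$.

### 4.1 The weights can be learned

Fix an enumeration of all finite sequences of rational step functions. These are functions with rational values in $[0,1]$ that are built from finitely many boxes with rational corners. Extend each sequence periodically to a schedule $w_1,w_2,\dots$.

For each of the first $n$ schedules, start from $\widehat\theta_{H+1}=0$ and apply (1) with weight $w_h$ for $h=H,\dots,1$. Let $\widehat\Sigma_h$ be the empirical version of $\Sigma_{w_h}$, and put

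$$
\widehat A_h:=\widehat\Sigma_h^{-1}\,\frac\gamma n\sum_i w_h(z_i)\phi(z_i)\phi(z_i')^\top .
$$

Give the schedule the score

$$
\sum_{h=1}^H\big\|\widehat A_1\cdots\widehat A_{h-1}\widehat\Sigma_h^{-1}\big\|, \tag{4}
$$

or $\infty$ if some $\widehat\Sigma_h$ is singular. Return $\widehat Q=\phi^\top\widehat\theta_1$ for a schedule with the lowest score.

For a discounted problem, run $H=n$ rounds on the single dataset and add $\sqrt n\,\|\widehat A_1\cdots\widehat A_H\|$ to the score. Neither version uses knowledge of $P$ or $\mathcal U$.

**Theorem 3.** *Assume realizability and Assumption 2. There is a constant $C$, depending only on the instance, such that for every $\delta\in(0,1/2)$ each of the following holds with probability at least $1-\delta$.*

*(a) In the discounted problem, if $\rho_{\rm rw}<1$ and $n\ge C\log(1/\delta)$, then*

$$
\mathbb E_{\mathcal D}|\widehat Q-Q^\pi|\le C\sqrt{\frac{\log(n/\delta)}{n}}.
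$$

*(b) In the finite-horizon problem, if the instance is not linear-fractional and $n\ge CH^{2d_0}\log(H/\delta)$, then*

$$
\mathbb E_{\mathcal D}|\widehat Q-Q_1^\pi|\le C\,H^{d_0+1}\rho_{\rm fix}^{H}\sqrt{\frac{\log(Hn/\delta)}{n}}.
$$

Under the generic hypothesis of Theorem 2, we have $d_0=1$ and $\rho_{\rm fix}=1$. The error in (b) is then $\widetilde O(H^2/\sqrt n)$. This applies to example (3), where unweighted FQI can multiply the last-stage error by $4^{H-1}$.

### 4.2 Fixed modes limit all estimators

**Theorem 4.** *Fix an instance with $\gamma=1$ that satisfies Assumption 2. There is $c>0$ with the following property. For all $H$ and $n$, and every estimator, even one that knows the instance, there are realizable rewards under which*

$$
\mathbb E_{\mathcal D}|\widehat Q-Q_1^\pi|\ge c\,\min\Big\{1,\frac{\rho_{\rm fix}^{H}}{\sqrt n}\Big\}
$$

*with probability at least $1/3$.*

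Let $n^\star(H,\varepsilon)$ be the smallest $n$ for which some estimator has error at most $\varepsilon$, with probability at least $3/4$, for all realizable rewards. The two theorems give the following.

**Corollary 4.1.** *Let Assumption 2 hold for an instance that is not linear-fractional. For every sufficiently small $\varepsilon>0$,*

$$
\lim_{H\to\infty}\frac{\log n^\star(H,\varepsilon)}{H}=2\log\rho_{\rm fix},
$$

*and reweighted FQI attains this exponent. If any estimator has sample complexity subexponential in $H$, then reweighted FQI has sample complexity polynomial in $H$.*

## 5 Offline Policy Evaluation without Realizability

Our weights exploit regression residuals, so one may worry that they depend on exact realizability. In fact, the same exponent governs approximation error. Call a finite-horizon problem *$\varepsilon_\infty$-realizable* if every $Q_h^\pi$ is within $\varepsilon_\infty\le1$ of $\mathcal F$ in the supremum norm.

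**Proposition 5.1.** *For $\varepsilon_\infty$-realizable problems, Theorem 3(b) holds with the additional error term $CH^{d_0}\rho_{\rm fix}^H\varepsilon_\infty$. Conversely, for every estimator and every $n$, some $\varepsilon_\infty$-realizable rewards force error at least $c\min\{1,\rho_{\rm fix}^H\varepsilon_\infty\}-\varepsilon_\infty$ with probability at least $1/2$.*

## 6 Discussion

For the problems studied here, the instability of FQI has two sources, apart from the linear-fractional exception. Fixed modes belong to the problem and limit every estimator over a finite horizon. All other unstable eigenvalues result from the way the data are weighted, and different weights remove them.

The characterization has limits. Our weights may concentrate on small sets, and the enumeration in Section 4 may reach a good schedule only for very large $n$. It remains open when the cost can be made polynomial in $d$. Assumption 2 excludes finite state spaces and data spread over several discrete actions. We also lack an exact characterization for a single fixed weight when (2) fails. Finally, it would be valuable to know whether similar steering is possible for policy optimization, where the backup is nonlinear.

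## A Supporting Arguments for Section 3

All functions in this appendix are restricted to $\Omega$. Restriction is injective on $\mathcal F$, so $\mathcal T$ remains well defined on it. For continuous functions, equality $\mathcal D$-almost surely is the same as equality on $\Omega$.

A nonzero analytic function on a connected analytic manifold cannot vanish on a nonempty open set. In particular, a product of nonzero analytic functions is nonzero. We call $q$ points *unisolvent* for a $q$-dimensional function space if evaluation at these points is a bijection onto $\mathbb R^q$. For a space of analytic functions, the unisolvent tuples are open and dense in $\Omega^q$. The associated *Lagrange basis* satisfies $f_i(z_j)=\delta_{ij}$.

Let $\mathcal A$ be the closure of the set of matrices $A_w$. Every element of $\mathcal A$ agrees with $\mathcal T$ on $\mathcal U$. By continuity, $\rho_{\rm rw}$ and $\rho_{\rm vol}$ are unchanged if their infima are taken over $\mathcal A$.

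A *design* is a finitely supported positive measure $\mu$ on $\Omega$ whose feature vectors span $\mathbb R^d$. Let $\Pi_\mu$ be least squares projection onto $\mathcal F$ under $\mu$. Then

$$
A_\mu:=\Pi_\mu\mathcal T\in\mathcal A.
$$

To see this, take $w$ proportional to $\sum_i\mu(z_i)\mathbf 1_{B_i}/\mathcal D(B_i)$ and shrink each ball $B_i$ to the support point $z_i$.

### A.1 Which regression fits are attainable

Call an analytic function $g$ *aligned* if $vg\ge0$ on $\Omega$ for some nonzero $v\in\mathcal F$. This property is invariant under multiplication of $g$ by nonzero scalars.

**Lemma A.1.**

1. *If $g$ is not aligned, then $\Pi_\mu g=0$ for some design $\mu$.*
2. *In a finite-dimensional space of analytic functions, the non-aligned functions form an open set.*
3. *Every $(d+1)$-dimensional space of analytic functions contains a non-aligned function.*

*Proof.* (1) The vectors $g(z)\phi(z)$ lie in no closed half-space through the origin, so they generate $\mathbb R^d$ as a convex cone. Write each of $\pm e_1,\dots,\pm e_d$ as a positive combination of them, and add these identities. This gives $\sum_i\mu_ig(z_i)\phi(z_i)=0$, where $\mu_i>0$ and the $\phi(z_i)$ span $\mathbb R^d$. These are the normal equations for $\Pi_\mu g=0$.

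(2) By compactness of the unit sphere of $\mathcal F$, a pointwise limit of aligned functions is aligned.

(3) Choose $d+1$ points that are unisolvent for the given space, and any $d$ of which are unisolvent for $\mathcal F$. Their features satisfy a relation $\sum_ic_i\phi(z_i)=0$ with all $c_i\ne0$. Choose $g$ in the space with $g(z_i)=c_i$. Suppose $vg\ge0$ for some $v\in\mathcal F$. The numbers $c_iv(z_i)$ are nonnegative and sum to zero, so $v$ vanishes at every $z_i$. Hence $v=0$. ∎

**Lemma A.2.** *Let $W\supseteq\mathcal F$ be a finite-dimensional space of analytic functions. Suppose that $D\phi(z_0)$ has rank at least two, and that $h_0\in W$ satisfies $h_0(z_0)=0$ and $\nabla h_0(z_0)\ne0$. Then every neighborhood of $h_0$ in $W$ contains a function $h$ for which there is a connected analytic hypersurface $Z$ such that:*

- *$h=0$ and $\nabla h\neq0$ on $Z$;*
- *the only elements of $W$ that vanish on $Z$ are the multiples of $h$.*

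*Proof.* After rotating coordinates, choose a small open box $B$ around $z_0$ on whose closure $\partial_ph_0>0$ and $D\phi$ has rank at least two. Choose it so that $h_0$ is positive on the top face and negative on the bottom face. These properties persist for all $h$ in an arbitrarily small open neighborhood $\mathcal N$ of $h_0$. For such $h$, the set $Z(h):=\{z\in B:h(z)=0\}$ is an analytic graph over the base of $B$, so it is connected.

Choose $h\in\mathcal N$ to maximize $r:=\dim W|_{Z(h)}$. The rank condition shows that $\phi$ is not constant on $Z(h)$. Since $W$ contains the constants, $r\ge2$. We must prove that $r=\dim W-1$, so suppose that $r\le\dim W-2$.

Pick $z_1,\dots,z_r\in Z(h)$ whose evaluation functionals on $W$ are independent. Let $W_1$ be the subspace of functions that vanish at $z_1,\dots,z_{r-1}$. It contains $h$ and has dimension $q\ge3$. Choose $e\in W_1$ with $e(z_r)=1$.

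For $y$ near $z_r$, the function $h_y:=h-\frac{h(y)}{e(y)}e$ lies in $\mathcal N$ and vanishes at $z_1,\dots,z_{r-1},y$. The evaluations at these $r$ points are independent. By maximality of $r$,

$$
f\in W_1\ \text{ and }\ f(y)=0\quad\Longrightarrow\quad f=0\text{ on }Z(h_y). \tag{5}
$$

Choose $y_1,\dots,y_q$ near $z_r$ that are unisolvent for $W_1$, with Lagrange basis $f_1,\dots,f_q$. Put $Z_j:=Z(h_{y_j})$. Each $Z_j$ contains $z_1$, because $r\ge2$. By (5), $f_i$ vanishes on $Z_j$ whenever $i\ne j$.

Since $\nabla h(z_1)\ne0$, some basis function, say $f_1$, has nonzero gradient at $z_1$. Near $z_1$ its zero set is a single hypersurface, and this hypersurface contains both $Z_2$ and $Z_3$. So $Z_2$ and $Z_3$ coincide near $z_1$. The function $f_2$ vanishes on $Z_3$, hence on an open part of $Z_2$, hence on all of $Z_2$. This contradicts $f_2(y_2)=1$. ∎

**Corollary A.3.** *Let $Y\notin\mathcal F$ be analytic. Every nonempty open set $O\subseteq\mathcal F$ contains a function $g$ such that $\Pi_\mu Y-g$ is constant for some design $\mu$.*

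*Proof.* Take $z_0$ at which $D\phi$ has rank at least two. Choose $g_0\in O$ with $\nabla(Y-g_0)(z_0)\ne0$, and let $c=(Y-g_0)(z_0)$. Apply Lemma A.2 with $W=\mathcal F+\mathbb RY$ and $h_0=Y-g_0-c$. After rescaling, the resulting function has the form $h=Y-g-c$ with $g\in O$.

Suppose that $vh\ge0$ for some $v\in\mathcal F$. Since $h$ changes sign across $Z$, the function $v$ vanishes on $Z$. It is therefore a multiple of $h\notin\mathcal F$, so $v=0$. Thus $h$ is not aligned, and Lemma A.1 gives a design with $\Pi_\mu Y=g+c$. ∎

### A.2 Steering the error

Put $\mathcal E:=\mathcal T\mathcal F+\mathcal U$. If $\mathcal Tf\in\mathcal U$, then $\mathcal U+\mathbb Rf$ is complete, so $f\in\mathcal U$. Hence $\mathcal T$ induces a bijection from $\mathcal F/\mathcal U$ to $\mathcal E/\mathcal U$. In particular, $\dim\mathcal E=d$.

**Lemma A.4.** *For any $f,g\in\mathcal F\setminus\mathcal U$, some product of at most $2k$ elements of $\mathcal A$ maps $f$ to $g$ modulo $\mathcal U$.*

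*Proof.* *Forward from $f$.* Apply $\mathcal T$ for as long as the result stays in $\mathcal F$. The functions $f,\mathcal Tf,\dots$ obtained in this way are independent modulo $\mathcal U$. Indeed, a first dependence would give a complete subspace containing $f$. So there is $j\le k-1$ with $f,\dots,\mathcal T^jf\in\mathcal F$ and $\mathcal T^{j+1}f\notin\mathcal F$.

Any $j$ elements of $\mathcal A$ take $f$ to $\mathcal T^jf$. Now apply Corollary A.3 with $Y=\mathcal T^{j+1}f$. Since constants lie in $\mathcal U$, the functions reachable from $f$ modulo $\mathcal U$ in at most $k$ steps are dense in $\mathcal F$.

*Backward from $g$.* Put $g_0=g$. For as long as $g_i\in\mathcal E$, choose $g_{i+1}\in\mathcal F$ with $\mathcal Tg_{i+1}-g_i\in\mathcal U$. Every element of $\mathcal A$ maps $g_{i+1}$ to $g_i$ modulo $\mathcal U$.

The $g_i$ are also independent modulo $\mathcal U$. At a first dependence, the inverse of the bijection above would map their span modulo $\mathcal U$ into itself, and hence onto itself. Together with $\mathcal U$, this span would be a complete subspace containing $g$. So $g_l\notin\mathcal E$ for some $l\le k-1$.

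The space $\mathcal E+\mathbb Rg_l$ has dimension $d+1$. By Lemma A.1 it contains a non-aligned function, and by openness we may take its coefficient on $g_l$ to be nonzero. After scaling, it equals $\mathcal Tf'+u-g_l$ with $f'\in\mathcal F$ and $u\in\mathcal U$. This function stays non-aligned for all $f'$ in an open set. For each such $f'$, some design satisfies $A_\mu f'=g_l-u$.

So $g$ is reachable in at most $k$ steps from every element of a nonempty open set. That set meets the dense set from the first part. ∎

**Lemma A.5.** *Let $\mathcal S$ be a nonempty set of real $k\times k$ matrices. Suppose that for any nonzero $x,y\in\mathbb R^k$, some product of at most $b$ elements of $\mathcal S$ maps $x$ to $y$. Then*

$$
\inf_m\inf_{M_i\in\mathcal S}\rho(M_1\cdots M_m)^{1/m}=\inf_{M\in\mathcal S}|\det M|^{1/k}.
$$

*If $\mathcal S$ contains a singular matrix, then some product of at most $k(b+1)$ elements is zero.*

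*Proof.* The inequality $\ge$ follows from $\rho(N)\ge|\det N|^{1/k}$.

Suppose that $M\in\mathcal S$ is singular. Given a nonzero matrix $N$, choose a product $L$ that sends a nonzero vector in the range of $N$ into $\ker M$. Then $MLN$ has smaller rank than $N$. Starting from the identity, we reach zero after at most $k$ repetitions.

Now suppose that all elements of $\mathcal S$ are invertible. For a product $N$ of length $m$, write the moduli of its eigenvalues as $e^{m\lambda_1}\ge\dots\ge e^{m\lambda_k}$. Define

$$
\sigma_i=\lambda_1+\dots+\lambda_i,\qquad \bar\lambda=\sigma_k/k,\qquad S(N)=\sum_{i=1}^k(\sigma_i-i\bar\lambda).
$$

Each summand is nonnegative, so $\lambda_1\le\bar\lambda+S(N)$. Fix a real number $a>\inf_M\frac1k\log|\det M|$. It suffices to show that $S$ has infimum zero over the nonempty set of products with $\bar\lambda<a$.

Take such a product with $S(N)>0$. Let $\eta=\lambda_j-\lambda_{j+1}$ be its largest gap, so that $S(N)\le k^3\eta$. Let $J$ be the real spectral projection for the $j$ eigenvalues of largest modulus. Choose a product $L$ that sends a nonzero vector in the range of $J$ into $\ker J$. Then $JLJ$ has rank less than $j$, so its exterior power $\wedge^j(JLJ)$ is zero.

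Consider $N_t=N^tLN^t$ as $t\to\infty$. For every $i$, we have $\|\wedge^iN_t\|\le e^{2tm\sigma_i+o(t)}$. For $i=j$ we can say more. The matrix $\wedge^jN^t$ is a multiple of $\wedge^jJ$ plus a remainder of norm at most $e^{tm(\sigma_j-\eta)+o(t)}$. The product of the two leading terms with $\wedge^jL$ vanishes, so

$$
\|\wedge^jN_t\|\le e^{tm(2\sigma_j-\eta)+o(t)}.
$$

The product $N_t$ has length $2tm+O(1)$. Therefore $\sigma_i(N_t)\le\sigma_i+o(1)$ for all $i$, and $\sigma_j(N_t)\le\sigma_j-\eta/2+o(1)$. Determinants multiply, so $\bar\lambda(N_t)\to\bar\lambda$. For large $t$ we obtain $\bar\lambda(N_t)<a$ and

$$
S(N_t)\le S(N)-\frac\eta3\le\Big(1-\frac1{3k^3}\Big)S(N).
$$

Repeating this step proves the claim. ∎

### A.3 The exceptional instances

**Lemma A.6.** *If $k\ge1$ and $\bar A_\mu$ is invertible for every design $\mu$, then the instance is linear-fractional.*

*Proof.* *Step 1: every $d$-tuple that is unisolvent for $\mathcal F$ is unisolvent for $\mathcal E$.* Otherwise some nonzero function $\mathcal Tf+u$, with $u\in\mathcal U$, vanishes on such a tuple. It cannot belong to $\mathcal F$, so $f\notin\mathcal U$. A design on the tuple gives $A_\mu f=-u$, which makes $\bar A_\mu$ singular.

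*Step 2: comparing Lagrange bases.* Choose a unisolvent tuple $z_1,\dots,z_d$ such that each of $\mathcal F$ and $\mathcal E$ contains a function with nonzero gradient at $z_1$. Let $(x_i)$ and $(a_i)$ be the Lagrange bases of $\mathcal F$ and $\mathcal E$. Both spaces contain the constants, so $\sum_ix_i=\sum_ia_i=1$.

Replace $z_i$ and $z_j$ by arbitrary points $y$ and $y'$. Step 1 gives

$$
a_i(y)a_j(y')=a_j(y)a_i(y')\quad\Longrightarrow\quad x_i(y)x_j(y')=x_j(y)x_i(y').
$$

Work on a small ball where no $x_i$ or $a_i$ vanishes, $D\phi$ has rank at least two, and $\nabla(a_i/a_j)\ne0$ for all $i\ne j$. After shrinking the ball, $x_i/x_j$ is a smooth function of $a_i/a_j$. Put $\xi_i=\nabla\log|x_i|$ and $\omega_i=\nabla\log|a_i|$. Then

$$
\xi_i-\xi_j=\beta_{ij}\,(\omega_i-\omega_j), \tag{6}
$$

where $\beta_{ij}=\beta_{ji}$ is a smooth function of $a_i/a_j$.

*Step 3: the $\beta_{ij}$ equal one constant.* The features are smooth functions of the ratios $x_i/x_j$, because $\sum_ix_i=1$. So the vectors $\xi_i-\xi_j$ span at least two dimensions. By (6), the distinct points $\omega_1,\dots,\omega_d$ are not collinear.

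Summing (6) around a nondegenerate triangle shows that its three coefficients agree. If $\omega_i,\omega_j,\omega_l$ are collinear, choose $\omega_o$ off their line, which gives $\beta_{ij}=\beta_{io}=\beta_{il}$. Thus all the coefficients equal one function $\beta$. Its gradient is parallel to every $\omega_i-\omega_j$, so the gradient is zero.

*Step 4: the constant is 1.* After clearing denominators, (6) is an analytic identity, so it holds on all of $\Omega$. Take $j=1$, restrict to a generic line through $z_1$, and compare the residues of the logarithmic derivatives. The orders of vanishing at $z_1$ satisfy

$$
\operatorname{ord}(x_i)=\beta\operatorname{ord}(a_i)\qquad(i\ne1).
$$

All these orders are positive. By the choice of $z_1$, and because each basis sums to one, the smallest order in each basis is 1. Hence $\beta=1$.

Integrating (6) gives $x_i=c_i\,\ell\,a_i$ on the ball, where $\ell=x_1/a_1$ and the $c_i$ are nonzero constants. So $\mathcal F=\ell\mathcal E$ there. Since $1\in\mathcal E$, the function $\ell$ is the restriction of an element of $\mathcal F$, and the identity extends to $\Omega$. If $\ell$ were constant, then $\mathcal E=\mathcal F$ and $k=0$. So $\ell$ is nonconstant and $\ell\,\mathcal T\mathcal F\subseteq\mathcal F$. ∎

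### A.4 Proof of Theorem 1: the optimal rate

If $k=0$, all the matrices $A_w$ coincide and the theorem is immediate. Let $k\ge1$. A product $N$ of $m$ elements of $\mathcal A$ is block triangular with respect to $\mathcal U$, so

$$
\rho(N)=\max\{\rho_{\rm fix}^m,\ \rho(\bar N)\}.
$$

By Lemma A.4, the induced maps on $\mathcal F/\mathcal U$ satisfy the hypothesis of Lemma A.5 with $b=2k$. This proves the formula for $\rho_{\rm rw}$.

If the instance is not linear-fractional, Lemma A.6 provides a singular $\bar A_\mu$. Hence $\rho_{\rm vol}=0$, and some product of at most $k(2k+1)\le2d^2$ induced maps is zero. Approximating each factor by some $A_w$ gives the last assertion. ∎

### A.5 Proof of Theorem 2: a single weight

Counting dimensions in (2) gives two facts. The only elements of $\mathcal F+\mathcal T\mathcal F$ that vanish on $Z$ are the multiples of $v$. Also, $\mathcal Tf\in\mathcal F$ only if $f$ is constant.

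Write $\mathcal F=\mathcal F_0\oplus\mathbb Rv$ with $1\in\mathcal F_0$. Call a finitely supported positive measure $\nu$ on $Z$ *determining* if every element of $\mathcal F+\mathcal T\mathcal F$ that vanishes on its support vanishes on $Z$. For such $\nu$, let $G_\nu f\in\mathcal F_0$ be the $\nu$-least squares fit of $\mathcal Tf$. Let $e_f:=\mathcal Tf-G_\nu f$ be the residual. By the two facts above, $e_f$ vanishes on the support of $\nu$ only if $f$ is constant.

*Step 1: for every linear functional $\alpha$ with $\alpha(1)=0$, the map $f\mapsto G_\nu f+\alpha(f)v$ belongs to $\mathcal A$.*

Normalize $\nu=\sum_i\nu_i\delta_{z_i}$ to have mass one. Choose smooth curves $z_i(t)$ with $z_i(0)=z_i$ and $v(z_i(t))=t$. Given real numbers $b_i$ and a small $t>0$, let $\mu_t$ place mass $\nu_i(1\pm tb_i)/2$ at $z_i(\pm t)$.

For a smooth function $F$, let $F_i'$ be its derivative along the $i$th curve at zero. Taylor expansion gives

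$$
\int F\,d\mu_t=\int F\,d\nu+O(t^2),\qquad \int vF\,d\mu_t=t^2\sum_i\nu_i\big(F_i'+b_iF(z_i)\big)+O(t^4).
$$

Also $\int v^2\,d\mu_t=t^2$. It follows that $\mu_t$ is a design for small $t$.

Write $\Pi_{\mu_t}e_f=g+av$ with $g\in\mathcal F_0$. The residual $e_f$ is $\nu$-orthogonal to $\mathcal F_0$, so the normal equations for $\mathcal F_0$ give $\|g\|=O(t^2)(1+|a|)$. Dividing the normal equation for $v$ by $t^2$ gives

$$
a=\sum_i\nu_i\big((e_f)_i'+b_ie_f(z_i)\big)+O(\|g\|)+O(t^2).
$$

Hence, as $t\to0$,

$$
A_{\mu_t}f\ \longrightarrow\ G_\nu f+v\sum_i\nu_i\big((e_f)_i'+b_ie_f(z_i)\big).
$$

The linear map $f\mapsto(e_f(z_i))_i$ has exactly the constants as its kernel, and $e_f\equiv0$ for constant $f$. So a suitable choice of $(b_i)$ makes the last sum equal to $\alpha(f)$ for all $f$.

*Step 2: for some determining $\nu$, the functions $v,G_\nu v,G_\nu^2v,\dots$ span $\mathcal F$ modulo constants.*

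Work modulo constants. Choose $\nu$ to maximize the dimension $j$ of this span $K$, and suppose that $j<d-1$. Write $G=G_\nu$, and let $\chi$ be the monic polynomial of degree $j$ with $\chi(G)v=0$. Since $K$ is a proper invariant subspace, there is a nonzero complex functional $\eta$ that vanishes on $K$ and satisfies $\eta G=\lambda\eta$ for some $\lambda$.

Fix $z\in Z$, and let $G(t)=G_{\nu+t\delta_z}$ for small $t\ge0$. Differentiating the normal equations gives $G'(0)f=e_f(z)\kappa_z$. Here $\kappa_z\in\mathcal F_0$ represents evaluation at $z$ in the $\nu$-inner product.

By maximality of $j$, the vector $\chi(G(t))v$ is a combination of the independent vectors $v,\dots,G(t)^{j-1}v$. Its coefficients are $O(t)$, and $\eta$ is $O(t)$ on each of these vectors. Thus $\eta(\chi(G(t))v)=O(t^2)$. Differentiating at zero yields

$$
\eta(\kappa_z)\,e_f(z)=0,\qquad\text{where } f=q(G)v\ \text{ and }\ q(x)=\frac{\chi(x)-\chi(\lambda)}{x-\lambda}.
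$$

This holds for every $z\in Z$, and $f$ does not depend on $z$.

The polynomial $q$ is monic of degree $j-1$, so $f$ is nonconstant and $e_f$ is not identically zero on $Z$. The function $z\mapsto\eta(\kappa_z)$ is the complex element of $\mathcal F_0$ that represents $\eta$. It is nonzero because $\eta\ne0$ and $\eta(v)=0$, so it is not identically zero on $Z$ either. Two nonzero analytic functions on the connected manifold $Z$ cannot have product zero. This is a contradiction.

*Step 3: pole placement.* We use the following standard fact (Wonham, 1967). If $v,Gv,G^2v,\dots$ span a real vector space, then the characteristic polynomial of $f\mapsto Gf+\alpha(f)v$ can be assigned arbitrarily by the choice of $\alpha$. By Steps 1 and 2, some element of $\mathcal A$ is therefore nilpotent modulo constants. Any sufficiently close $A_w$ has the stated spectrum.

*Genericity.* Apply Lemma A.2 with $W=\mathcal F$ to obtain $v$ and $Z$ with $\dim\mathcal F|_Z=d-1$. Choose $2d-2$ distinct points of $Z$, the first $d-1$ of which are unisolvent for $\mathcal F|_Z$. Evaluate a basis of $\mathcal F|_Z$ and the functions $\psi_2,\dots,\psi_d$ at these points. The determinant of the resulting square matrix is a nonzero polynomial in the values of $\psi_2,\dots,\psi_d$. Whenever it does not vanish, (2) holds. ∎

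## B Supporting Arguments for Section 4

### B.1 Proof of Theorem 3: learning the weights

Constants below depend only on the instance. In the discounted case, put $\theta_h^\star=\theta^\star$ for all $h$, including $h=H+1$. Let $V_{\max}$ be $1/(1-\gamma)$ in the discounted case and $H$ in the finite-horizon case.

**The score bounds the error.** For a given schedule, define

$$
\zeta_h=\frac1n\sum_iw_h(z_i)\phi(z_i)\big(r_i+\gamma\phi(z_i')^\top\theta_{h+1}^\star-\phi(z_i)^\top\theta_h^\star\big).
$$

The normal equations give $\widehat\theta_h-\theta_h^\star=\widehat A_h(\widehat\theta_{h+1}-\theta_{h+1}^\star)+\widehat\Sigma_h^{-1}\zeta_h$. Therefore

$$
\widehat\theta_1-\theta_1^\star=\sum_{h=1}^H\widehat A_1\cdots\widehat A_{h-1}\widehat\Sigma_h^{-1}\zeta_h-\widehat A_1\cdots\widehat A_H\theta_{H+1}^\star. \tag{7}
$$

By the Bellman equation, each summand of $\zeta_h$ has mean zero, and its norm is at most $CV_{\max}$. Apply Hoeffding's inequality with a union bound over coordinates, stages and the $n$ schedules. With probability at least $1-\delta/2$, all these vectors satisfy

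$$
\|\zeta_h\|\le\Delta_n:=CV_{\max}\sqrt{\frac{\log(Hn/\delta)}n}.
$$

The last term of (7) is zero in the finite-horizon case. In the discounted case $\|\theta^\star\|\le C$, and the extra term in the score accounts for it. So the error of each schedule is at most $C\Delta_n$ times its score. It remains to exhibit one schedule with a small score.

**A good schedule.** Rational step functions are dense among weights in $L^1(\mathcal D)$. The matrix $A_w$ is continuous in this norm, and the spectral radius is continuous. So any strict inequality for the spectral radius of a product can be met by a schedule in our enumeration. Its index and its period $m$ are constants, and it is among the first $n$ schedules once $n\ge C$.

In case (a), choose a schedule whose product over one period is stable. Every product of $t$ consecutive population matrices then has norm at most $K\varrho^t$, for constants $K\ge1$ and $\varrho<1$.

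In case (b), Theorem 1 gives a schedule whose product over one period has spectral radius less than $\rho_{\rm fix}^m$ on $\mathcal F/\mathcal U$. The eigenvalues of maximal modulus of the full product then have total multiplicity at most $d_0$. By the Jordan form, the bound $K\varrho^t$ holds for all $t\le H$, with $\varrho=\rho_{\rm fix}\ge1$ and $K=CH^{d_0-1}$.

**Its empirical score.** Suppose that $\|\widehat A_h-A_{w_h}\|\le\eta$ for all $h$. As in Perdomo et al. (2022), expand a product of $t$ empirical matrices according to the positions of the error factors. A term with $i$ error factors has norm at most $K^{i+1}\varrho^{t-i}\eta^i$. Summing gives

$$
\|\widehat A_1\cdots\widehat A_t\|\le K(\varrho+K\eta)^t.
$$

Take $\eta=(1-\varrho)/(2K)$ in case (a) and $\eta=1/(KH)$ in case (b). The schedule uses $m$ fixed weights, each with $\Sigma_w\succ0$. There are $m$ distinct pairs of empirical matrices in case (a) and at most $H$ in case (b). By Hoeffding's inequality, the stated sample sizes ensure that $\|\widehat A_h-A_{w_h}\|\le\eta$ and $\|\widehat\Sigma_h^{-1}\|\le C$ for all $h$, with probability at least $1-\delta/2$.

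In case (a) the products decay geometrically, so the score is at most $C$. In case (b) they are bounded by $eK\rho_{\rm fix}^t$, so the score is at most $CH^{d_0}\rho_{\rm fix}^H$. The selected schedule has no larger score. Multiplying by $C\Delta_n$ proves both bounds. ∎

### B.2 Proof of Theorem 4: the lower bound

Let $\lambda$ be a fixed mode with $|\lambda|=\rho_{\rm fix}\ge1$, and let $f$ be its eigenfunction. Scale $f$ so that $|f|\le1$ on the whole state-action space and $c_0:=\mathbb E_{\mathcal D}|\operatorname{Re}f|>0$. For $0<\tau\le1/4$, define

$$
Q_h^\pm=\pm\tau\operatorname{Re}(\lambda^{1-h}f)\quad(h\le H),\qquad Q^\pm_{H+1}=0,\qquad \bar r_h^\pm=Q_h^\pm-\mathcal TQ_{h+1}^\pm.
$$

We have $|\bar r_h^\pm|\le2\tau$ everywhere. Let the rewards take values in $\{-1,1\}$ with these means, independently of the next state given $z$. By backward induction, the value functions of the two problems are $Q_h^\pm\in\mathcal F$. So both problems are realizable.

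On the data, $\bar r_h^\pm=0$ for $h<H$, and $|\bar r_H^\pm|\le\tau\rho_{\rm fix}^{1-H}$. The KL divergence between two signs with means $a$ and $-a$ is at most $3a^2$ when $|a|\le1/4$. The divergence between the two datasets is therefore at most $3n\tau^2\rho_{\rm fix}^{2-2H}$.

Choose $\tau=\frac14\min\{1,\rho_{\rm fix}^{H-1}/\sqrt n\}$. By Pinsker's inequality, the total variation distance is at most $\sqrt{3/32}<1/3$. Since $\mathbb E_{\mathcal D}|Q_1^+-Q_1^-|=2\tau c_0$, every estimator has error at least $\tau c_0$ with probability at least $1/3$ on one of the two problems. Take $c=c_0/(4\rho_{\rm fix})$. ∎

## C Analyzing the Misspecified Case: Proof of Proposition 5.1

For the upper bound, choose $\theta_h^\star$ so that $\phi^\top\theta_h^\star$ is uniformly within $\varepsilon_\infty$ of $Q_h^\pi$. Identity (7) still holds. Each $\zeta_h$ differs by at most $C\varepsilon_\infty$ from the mean-zero vector formed with the true value functions. We may therefore replace $\Delta_n$ by $\Delta_n+C\varepsilon_\infty$. The scores do not depend on the rewards, so the rest of Appendix B.1 is unchanged. The final approximation error $\varepsilon_\infty$ is absorbed into the additional term.

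For the lower bound, use the construction of Appendix B.2 with $\tau=\min\{1/4,\rho_{\rm fix}^{H-1}\varepsilon_\infty\}$. Then set the last-stage mean reward to zero on $\Omega$. This changes every value function by at most $\tau\rho_{\rm fix}^{1-H}\le\varepsilon_\infty$, so both problems are $\varepsilon_\infty$-realizable.

The two datasets now have the same distribution. The two first-stage value functions are at distance at least $2\tau c_0-2\varepsilon_\infty$ in $L^1(\mathcal D)$. Hence every estimator has error at least $\tau c_0-\varepsilon_\infty$ with probability at least $1/2$ on one of the two problems. ∎
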